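# Iterating the Plug-In: From Aware Corrections to Optimal Unaware Fair Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When the sensitive attribute is hidden at prediction time, a common heuristic averages the group-wise optimal transport corrections with the posterior group probabilities. This *soft plug-in* is known to leave predictions unfair. We ask what happens when it is applied again to its own output.

For any number of groups, repetition drives the Wasserstein unfairness to zero, and we find its exact worst case after $k$ steps. An entropy inequality bounds the loss of accuracy. Under additive bias with a Gaussian signal, the limiting excess risk is at most twice that of the best fair predictor, and the ratio tends to one for small bias. On other distributions, repetition can erase almost all the signal.

We then give the plug-in a memory of its past corrections. The resulting iteration converges to the global optimum of unaware regression penalized by the Wasserstein unfairness itself, at a rate independent of the number of groups.

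## 1 Introduction

Demographic Parity (DP) asks that predictions be independent of a sensitive attribute $S$. In the *aware* setting, where $S$ is an input, the best fair regressor is obtained by matching quantiles across groups [2, 3]. In the *unaware* setting, the group-wise maps cannot be applied, since the group is unknown.

The obvious remedy is to guess the group, or to average the maps according to the probability of each group. Generali Lince, Divol, Flamary, Gaucher and Loiseau [1] call these the hard and soft plug-ins. They prove that the first can violate DP, and observe that both do so on real data. This motivates their method, FAUST, which solves a two-dimensional optimal transport (OT) problem instead.

The output of a plug-in is, however, just another unfair score, and it can be corrected in turn. **Does the plug-in fail because it is the wrong operation, or because it is applied only once?**

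**Related works.** The aware trade-off between risk and Wasserstein unfairness was determined by Chzhen and Schreuder [4]; see [5] for recent work on approximate parity under general losses. For two groups, Divol and Gaucher [6] characterize the optimal unaware fair predictor. FAUST relaxes their problem with a penalty built on a Jordan decomposition, which in the Wasserstein case is an upper bound on the actual disparity. For more groups, the methods of [7, 8] discretize the predictions and return randomized rules. The effect of replacing $S$ by a proxy is studied in [9, 10]. We know of no analysis of the repeated plug-in.

We borrow several ideas:

- Alternating conditional expectations go back to [11].
- Alternating barycenter computations with model updates appears in [12].
- The behaviour of entropy under barycenters is due to [13, 14].
- Our last iteration is a Frank–Wolfe method [15] on a dual problem. Its stability argument is close to the one used for perturbed leaders in [16].

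**Outline and contributions.** All results concern the population problem and allow any finite number of groups. Proofs are in Appendix A.

- **Repetition restores parity (Section 2.2).** After $k$ steps, the unfairness is at most $\frac{(2k)^{2k}}{(2k+1)^{2k+1}}$ times the variance of the Bayes predictor. The constant is attained for every $k$.
- **Its cost in accuracy (Section 2.3).** Each step decreases a conditional relative entropy, for every positive log-concave reference density. This yields risk bounds valid for all $k$, and near-optimality under additive bias. A counterexample shows that some hypothesis is needed.
- **Memory restores optimality (Section 2.4).** The optimal relaxed predictor is a convex combination of the Bayes predictor and of its own soft plug-in. Averaging past aware maps finds it, with objective error $O(1/k)$ under a density bound.

**Notation.** We write $\|\cdot\|$ for the $L^2$ norm, $\mathcal L(\cdot)$ for a law, $\mathcal W_2$ for the Wasserstein distance, $\mathrm{KL}$ for relative entropy and $I$ for mutual information. A function $f$ of the features is identified with the random variable $f(X)$.

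## 2 Iterated plug-ins for unaware fair regression

Let $X$ be the features, $S\in\{1,\dots,K\}$ the attribute and $Y$ a square-integrable outcome. Set
$$p_s=\mathbb P(S=s)>0,\qquad q_s=\mathbb P(S=s\mid X),\qquad q=(q_s)_s,\qquad \eta=\mathbb E[Y\mid X].$$

A *predictor* is a square-integrable variable $Z$ that is independent of $(S,Y)$ given $X$. It is *deterministic* if it is a function of $X$. With $\nu_s=\mathcal L(Z\mid S=s)$, its excess risk and unfairness are
$$\mathcal R(Z)=\|Z-\eta\|^2,\qquad \mathcal U(Z)=\min_\nu\sum_s p_s\mathcal W_2^2(\nu_s,\nu).$$
This is the unfairness of [4]. For two groups it equals $p_1p_2\mathcal W_2^2(\nu_1,\nu_2)$. Let $\mathcal R^*$ be the infimum of $\mathcal R$ over predictors satisfying DP.

### 2.1 Existing results: the aware correction and its plug-in

Let $F_s$ and $Q_s$ be the distribution and quantile functions of $\nu_s$. The minimizing law $\nu$ has quantile function $\bar Q=\sum_sp_sQ_s$. The aware correction of [2, 3] applies $T_s=\bar Q\circ F_s$ to group $s$. At an atom $y$ of $\nu_s$, we define $T_s(y)$ as the mean of $\bar Q$ over $(F_s(y-),F_s(y))$.

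**Definition 1 (Repeated soft plug-in).** For a deterministic predictor $f$, let
$$\Phi f=\sum_s q_s\,T_s(f),$$
where the maps $T_s$ are computed from the group laws of $f$. Set $f_0=\eta$ and $f_{k+1}=\Phi f_k$.

No $f_k$ needs $S$ at prediction time.

### 2.2 Repetition restores parity

**Theorem 1.** *For every distribution, $\mathcal U(f_k)$ is nonincreasing, and for $k\ge1$,*
$$\mathcal U(f_k)\le\frac{(2k)^{2k}}{(2k+1)^{2k+1}}\operatorname{Var}(\eta)\le\frac{\operatorname{Var}(\eta)}{2ek}.$$
*For each $k$, the first inequality is an equality for some two-group distribution with $\operatorname{Var}(\eta)=1$. Moreover, the laws $\mathcal L(f_k\mid S=s)$ converge in $\mathcal W_2$ to a limit that does not depend on $s$.*

Nothing is assumed about how well $X$ predicts $S$.

### 2.3 The accuracy of the repeated plug-in

Shrinking all predictions to a constant would also achieve parity, so Theorem 1 must be complemented by a risk bound. Such a bound comes from two opposite monotonicities. The plug-in contracts the law of the predictions in convex order, but it never decreases their entropy given $q$.

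Let $\gamma=e^{-V}$ be a probability density with $V:\mathbb R\to\mathbb R$ convex, and set
$$H(f)=\mathbb E\big[\mathrm{KL}\big(\mathcal L(f\mid q)\,\|\,\gamma\big)\big].$$

**Theorem 2.** *If $H(\eta)$ and $\mathbb EV(\eta)$ are finite, then for all $k$,*
$$H(f_k)-H(f_{k+1})\ \ge\ \mathbb EV(f_k)-\mathbb EV(f_{k+1})\ \ge\ 0. \tag{1}$$
*If moreover $V$ is $C^2$ with $V''\ge\kappa>0$, then $\mathcal R(f_k)\le 8H(\eta)/\kappa$ for all $k$.*

When $\eta$ itself has such a density, the bound reads
$$\sup_k\mathcal R(f_k)\le \frac8\kappa\, I(\eta;q).$$
However long the iteration runs, its cost is controlled by the information that the score carries about the posterior.

We next compare with the optimum, in an unaware version of the systematic-bias model of [4]. If $\mathbb E[Y\mid X,S]=\xi(X)+b_S$, then $\eta=\xi+\sum_sb_sq_s$.

**Corollary 1 (Additive bias).** *Let $\eta=\xi+\varepsilon\sum_sb_sq_s$, where $\xi$ is independent of $q$ and has density $e^{-V}$, with $V\in C^2$ and $0<\kappa\le V''\le L$. Assume that $\sum_sb_sq_s$ is not constant. Then for every $\varepsilon>0$,*
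$$\limsup_{k\to\infty}\frac{\mathcal R(f_k)}{\mathcal R^*}\le1+\frac L\kappa,$$
*which is $2$ for Gaussian $\xi$. Moreover,*
$$\lim_{\varepsilon\to0}\ \limsup_{k\to\infty}\frac{\mathcal R(f_k)}{\mathcal R^*}=1.$$
*For two groups and fixed $k$, the ratio $\mathcal U(f_k)/\mathcal U(\eta)$ tends to $(1-\rho)^{2k}$ as $\varepsilon\to0$, where $\rho=\operatorname{Var}(q_1)/(p_1p_2)$.*

The last statement explains the failure of a single step in this model. It closes a fraction $\rho$ of the gap, where $\rho$ is the share of the variance of $S$ explained by $X$. About $1/\rho$ steps are therefore needed.

No comparison with $\mathcal R^*$ holds in general, even when the attribute is almost determined by the features.

**Proposition 1.** *For every $\delta\in(0,1)$, there is a two-group distribution such that $\max_sq_s\ge1-\delta$ everywhere, $\eta$ has a bounded density given $q$, and*
$$\mathcal R^*\le\delta\operatorname{Var}(\eta),\qquad \liminf_k\mathcal R(f_k)\ge(1-\delta)\operatorname{Var}(\eta).$$

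In this example the scores form a comb. Quantile matching links each tooth to its neighbours, and the iteration becomes a heat equation that contracts the whole comb.

### 2.4 A plug-in with memory is optimal

Assume now that $\eta\in[0,1]$, fix $\lambda>0$, and consider
$$v_\lambda=\inf_Z\mathcal J_\lambda(Z),\qquad \mathcal J_\lambda=\mathcal R+\lambda\,\mathcal U. \tag{$P_\lambda$}$$
Clipping to $[0,1]$ increases neither term, and strictly lowers the risk if it changes $Z$. We therefore consider only predictors with values in $[0,1]$.

**Assumption 1.** Almost surely, the law of $\eta$ given $q$ has no atom.

For two groups, this is the assumption of [1, 6], imposed also on the event $q=p$. By dominated convergence, it implies that
$$\omega(t)=\mathbb E\Big[\sup_a\mathbb P(a\le\eta\le a+t\mid q)\Big]\longrightarrow0\quad\text{as }t\to0.$$
If the conditional density of $\eta$ is bounded by $M$, then $\omega(t)\le Mt$.

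**Aware maps on the whole interval.** We need the aware maps of a predictor $Z$ outside the supports of its group laws. With the convention $Q_s(0)=0$ and $Q_s(1)=1$, set $\Gamma_s(\bar Q(u))=Q_s(u)$. This defines a nondecreasing Lipschitz function on the range of $\bar Q$, because
$$0\le p_s\big(Q_s(u')-Q_s(u)\big)\le\bar Q(u')-\bar Q(u)\qquad(u\le u').$$
Extend it by continuity, then affinely across gaps, so that $\sum_sp_s\Gamma_s(z)=z$ on $[0,1]$. Let
$$T_s^Z(y)=\min\{z:\Gamma_s(z)\ge y\}.$$
If $\nu_s$ has no atom, then $T^Z_s=T_s$ holds $\nu_s$-almost everywhere.

**The iteration.** Given nondecreasing maps $A_s:[0,1]\to[0,1]$, let $\phi^A_s(y)=2\int_0^y(t-A_s(t))\,dt$. Let $g^A$ be the smallest minimizer over $y\in[0,1]$ of
$$(y-\eta)^2+\lambda\sum_sq_s\phi_s^A(y). \tag{2}$$
The derivative of (2) can only jump downwards. It is nonpositive at $0$ and nonnegative at $1$. It thus vanishes at the minimizer, so
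$$g^A=\frac{1}{1+\lambda}\,\eta+\frac{\lambda}{1+\lambda}\sum_sq_sA_s(g^A).$$
This is a soft plug-in in which the maps are evaluated at the output. Starting from $A^0_s=\mathrm{id}$, define
$$g_k=g^{A^k},\qquad A_s^{k+1}=\frac{k}{k+2}\,A_s^k+\frac{2}{k+2}\,T_s^{g_k}. \tag{3}$$

**Theorem 3.** *Let $\eta\in[0,1]$ satisfy Assumption 1.*

*(a) The sequence $g_k$ converges in $L^2$ to a deterministic predictor $f^*_\lambda$. This is the unique solution of $(P_\lambda)$, among randomized predictors as well, and*
$$f_\lambda^*=\frac{1}{1+\lambda}\,\eta+\frac{\lambda}{1+\lambda}\,\Phi f_\lambda^*. \tag{4}$$

*(b) If $\omega(t)\le Mt$ for all $t>0$, then for $k\ge1$,*
$$\min_{j<k}\mathcal J_\lambda(g_j)-v_\lambda\le\frac{16M\lambda^2}{k+1},\qquad \mathbb E|g_k-f_\lambda^*|\le\frac{8M\lambda}{\sqrt{k+1}}.$$

*(c) As $\lambda\to\infty$, $f^*_\lambda$ converges in $L^2$ to the unique fair predictor of risk $\mathcal R^*$. Under the hypothesis of (b), so does $g_k$ when $\lambda\to\infty$ and $\lambda^2/k\to0$.*

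In the aware setting $\Phi f^*_\lambda=\Phi\eta$, and (4) is the interpolation formula of [4]. For two groups, the limit in (c) is the predictor of [6].

Equation (4) alone does not characterize the optimum, since it can have very inaccurate solutions (Appendix A.5). The iteration (3) avoids them.

Jittering removes Assumption 1.

**Corollary 2.** *Let $\eta\in[0,1]$ be arbitrary, and let $k\ge1$ satisfy $\sigma:=2\lambda/\sqrt{k+1}\le1$. Run (3) on the score $(1-\sigma)\eta+\sigma\zeta$, where $\zeta$ is uniform on $[0,1]$ and independent of the data. Then, for the original problem,*
$$\min_{j<k}\mathcal J_\lambda(g_j)-v_\lambda\le\frac{16\lambda}{\sqrt{k+1}}.$$

### 2.5 Hard and sampled plug-ins

**Repetition does not repair the hard plug-in.** Let $\eta=X$ have a standard Laplace law centered at $1$ in group 1 and at $-1$ in group 2, with $p_1>e^2p_2$. The most likely group is always the first, and $T_1(y)=y-2p_2$. Each hard step subtracts $2p_2$ from every prediction. The unfairness stays constant and the risk diverges.

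**Sampling the group gives parity in total variation.** Start from $Z_0=\eta$. At step $k$, draw a fresh label $S_k$ from $q$, and obtain $Z_{k+1}$ by applying the aware correction of group $S_k$ to $Z_k$, breaking ties at random.

Then $(Z_k,S_k)$ has the law of $(Z_k,S)$, so $Z_{k+1}$ is independent of $S_k$. Also, $Z_k$ and $S_k$ are independent given $q$. If $I(\eta;q)<\infty$, the chain rule and data processing give
$$I(Z_{k+1};q)\le I(Z_{k+1};q\mid S_k)\le I(Z_k;q\mid S_k)=I(Z_k;q)-I(Z_k;S).$$
Hence $\sum_kI(Z_k;S)\le I(\eta;q)$. By Pinsker's inequality, the total variation distances between the group laws tend to zero.

## 3 Algorithmic implementation

**Repeated plug-in.** Given points $x_1,\dots,x_n$, give $x_i$ a weight proportional to $q_s(x_i)$ in group $s$. One step sorts the scores and merges $K$ lists of cumulative weights, in time $O(nK\log(nK))$. A new point is processed by applying the stored steps in order.

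The weighted sample is itself a population, so Theorem 1 applies to it exactly. It is atomic, so Theorem 2 does not, and the iteration should be stopped once the desired unfairness is reached.

**Plug-in with memory.** The state consists of $K$ monotone functions of one variable. A step requires one aware correction and the one-dimensional minimizations (2). The mean of the minimum in (2) is a lower bound on $v_\lambda$ (Appendix A.6). Subtracting it from $\mathcal J_\lambda(g_k)$ gives a stopping certificate.

## 4 Limitations and perspectives

Aware corrections suffice for unaware fair regression: repeating them gives parity, and averaging them gives the optimal trade-off.

Our analysis has three limitations.

1. It assumes exact posteriors and maps fitted to the score they correct. We give no statistical guarantee and no experiment. This matters: on the Adult data, [1] report that one estimated soft step increases the Wasserstein gap.
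2. Theorem 1 gives convergence of the laws. Whether $f_k$ itself always converges in $L^2$ is open. For general symmetric averaging dynamics on a continuum, the laws can converge while the individual trajectories do not [17].
3. We do not claim that the constants in Theorem 2 and Corollary 1, or the rates in Theorem 3, are optimal.

## A Proofs

### A.1 The plug-in as two conditional expectations

Let $\zeta$ be uniform on $[0,1]$ and independent of everything else. The within-group rank of $Z$ is
$$U=(1-\zeta)F_S(Z-)+\zeta F_S(Z).$$
Given $S$, it is uniform and $Z=Q_S(U)$ almost surely. Thus $U$ and $G:=\bar Q(U)$ are independent of $S$, and
$$G=\mathbb E[Z\mid U],\qquad \Phi Z=\mathbb E[G\mid X]\quad\text{if $Z$ is deterministic}. \tag{5}$$
By Jensen's inequality, $\Phi$ preserves the mean and does not increase the expectation of any convex function. We write $U_k,G_k$ for the variables attached to $f_k$.

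**Lemma 1.** *We have $\mathcal U(Z)=\|Z-G\|^2=\|Z\|^2-\|G\|^2$. If $G'\in L^2$ is independent of $S$, then $\mathcal U(Z)\le\|Z-G'\|^2$ and $\mathbb E[ZG']\le\|G\|\,\|G'\|$.*

*Proof.* The identities follow from $\mathcal U(Z)=\sum_sp_s\int_0^1(Q_s-\bar Q)^2$ and (5). Given $S=s$, the pair $(Z,G')$ couples $\nu_s$ with $\mathcal L(G')$, which gives the first inequality. If $Q'$ is the quantile function of $G'$, the rearrangement inequality gives
$$\mathbb E[ZG']\le\sum_sp_s\int_0^1 Q_sQ'=\int_0^1\bar QQ'\le\|G\|\,\|G'\|.\qquad\square$$

### A.2 Proof of Theorem 1

**Monotonicity.** By Lemma 1, (5) and Pythagoras' theorem,
$$\mathcal U(f_{k+1})\le\|f_{k+1}-G_k\|^2=\mathcal U(f_k)-\|f_{k+1}-f_k\|^2.$$

**Rate.** Since $\Phi$ commutes with adding constants, assume $\mathbb E\eta=0$. Put $a_{2k}=\|f_k\|$ and $a_{2k+1}=\|G_k\|$. This sequence is nonincreasing by (5). It is also log-convex, by (5) and Lemma 1:
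$$a_{2k+1}^2=\mathbb E[f_kG_k]=\mathbb E[f_kf_{k+1}]\le a_{2k}a_{2k+2},$$
$$a_{2k+2}^2=\mathbb E[f_{k+1}G_k]\le a_{2k+3}a_{2k+1}.$$

If $a_{2k}=0$ there is nothing to prove. Otherwise let $\mu=(a_{2k+1}/a_{2k})^2\in[0,1]$. Successive ratios are nondecreasing, so $a_{2k}^2\le\mu^{2k}a_0^2$. Therefore
$$\mathcal U(f_k)=(1-\mu)a_{2k}^2\le(1-\mu)\mu^{2k}\operatorname{Var}(\eta).$$
The factor is largest at $\mu=2k/(2k+1)$. There it equals $\frac1{2k}(1-\frac1{2k+1})^{2k+1}$, which is the stated constant and is at most $\frac1{2ek}$.

**Sharpness.** Label two equally likely groups by $\pm1$. Let $\eta=X\in\{\pm1\}$ equal $S$ with probability $(1+\theta)/2$ in each group. Then $\bar Q$ vanishes on an interval of length $\theta$ and equals $\pm1$ elsewhere. So $\|G_0\|^2=1-\theta$ and $\mathcal U(\eta)=\theta$.

The variable $\Phi\eta$ is a centered function of $X$, hence a multiple of $\eta$, and $\mathbb E[\eta\,\Phi\eta]=\|G_0\|^2$. By positive homogeneity, $f_k=(1-\theta)^k\eta$ and $\mathcal U(f_k)=\theta(1-\theta)^{2k}$. Take $\theta=1/(2k+1)$.

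**Convergence of the laws.** We have $\mathbb E(f_k^2-a)_+\le\mathbb E(\eta^2-a)_+$ for all $a$, so the laws $\mathcal L(f_k)$ are relatively compact in $\mathcal W_2$. The quantities $\mathbb E(f_k-c)_+$, $c\in\mathbb R$, are monotone in $k$ and determine the law. Hence there is only one limit point.

Finally, $\|f_k-G_k\|\to0$ and $G_k$ is independent of $S$. Each group law therefore has the same limit as $\mathcal L(f_k)$. $\square$

### A.3 Proof of Theorem 2

We use two known facts.

- *Change of variables* [18, Lemma 5.5.3]. If $Z$ has density $\pi$, and $T$ is nondecreasing with $0<T'(Z)<\infty$ almost surely, then $T(Z)$ has a density $\tilde\pi$ with $\tilde\pi(T(Z))\,T'(Z)=\pi(Z)$ almost surely.
- *Talagrand's inequality* [19]. If $V''\ge\kappa>0$, then $\mathcal W_2^2(\mu,\gamma)\le\frac2\kappa\mathrm{KL}(\mu\|\gamma)$ for every $\mu$ with a finite second moment.

Let $f=f_k$, and assume inductively that $H(f)$ and $\mathbb EV(f)$ are finite. The second inequality in (1) follows from (5). Since $V$ is bounded below, $V(f)$ and $V(\Phi f)$ are integrable.

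**Derivatives of the aware maps.** Given $q$, the variable $f$ has a density $\pi_q$. Each $\nu_s$ is therefore absolutely continuous, so $F_s\circ Q_s=\mathrm{id}$ and $T_s\circ Q_s=\bar Q$ on $(0,1)$.

For almost every $u$, all the $Q_s$ are differentiable at $u$, and $F_s,T_s$ are differentiable at $Q_s(u)$. The chain rule gives $Q'_s(u)>0$ and
$$T_s'(Q_s(u))=\bar Q'(u)/Q_s'(u)\ge p_s.$$

If $\nu_s(N)=0$, then $\mathbb E[q_s\mathbf 1_N(f)]=0$. So, almost surely, $T_s'(f)$ exists and is at least $p_s$ for every $s$ with $q_s>0$. Let $T_q=\sum_{s:q_s>0}q_sT_s$. This map is nondecreasing on the interval where it is defined, and $T_q'(f)\ge\min_sp_s$.

**Entropy.** Using the concavity of the logarithm twice,
$$\mathbb E\log T_q'(f)\ge\mathbb E\sum_sq_s\log T_s'(f)=\int_0^1\Big(\log\sum_sp_sQ_s'-\sum_sp_s\log Q_s'\Big)du\ge0.$$
By the change of variables, $\Phi f=T_q(f)$ has a conditional density $\tilde\pi_q$ satisfying
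$$\log\frac{\tilde\pi_q}{\gamma}(\Phi f)=\log\frac{\pi_q}{\gamma}(f)-\log T_q'(f)+V(\Phi f)-V(f).$$
On the right, $-\log T'_q(f)$ is bounded above and the other terms are integrable. Taking expectations proves (1).

**Risk.** Given $q$, each $f_k$ is a nondecreasing function of $\eta$, since it is obtained by composing maps $T_q$. Let $\Xi$ be the image of $\eta$ under the nondecreasing map sending $\mathcal L(\eta\mid q)$ to $\gamma$. Given $q$, the pair $(f_k,\Xi)$ is comonotone, hence an optimal coupling. Talagrand's inequality yields
$$\|f_k-\Xi\|^2\le\frac2\kappa H(f_k)\le\frac2\kappa H(\eta). \tag{6}$$
Apply this at steps $0$ and $k$, and use the triangle inequality. $\square$

### A.4 Proof of Corollary 1

After subtracting a constant from $\eta$, assume $\mathbb Eb_S=0$. Let $m=\sum_sb_sq_s=\mathbb E[b_S\mid X]$. Since $\xi$ is a function of $X$ independent of $q$, it is independent of $(q,S)$.

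**The optimum.** For every predictor $Z$,
$$\mathcal R(Z)=\|Z-\xi\|^2+\varepsilon^2\|m\|^2-2\varepsilon\,\mathbb E[Zb_S],$$
and $|\mathbb E[Zb_S]|=|\mathbb E[(Z-G)b_S]|\le\|b_S\|\sqrt{\mathcal U(Z)}$. As $\xi$ is fair, $\mathcal R^*=\varepsilon^2\|m\|^2$.

Take $\gamma=\mathcal L(\xi)$, so that $\Xi=\xi$. Let $D(y,z)=V(y)-V(z)-V'(z)(y-z)$. Then
$$H(\eta)=\mathbb E[V(\xi+\varepsilon m)-V(\xi)]=\mathbb ED(\xi+\varepsilon m,\xi)\le\tfrac L2\varepsilon^2\|m\|^2.$$
By Theorem 1, (1) and (6), for every $k$,
$$1\le\limsup_j\frac{\mathcal R(f_j)}{\mathcal R^*}\le1+\frac{2H(f_k)}{\kappa\,\varepsilon^2\|m\|^2}. \tag{7}$$
The choice $k=0$ proves the first claim.

**Linearization.** On the finite-dimensional space of variables $u=\sum_s\beta_sq_s$ with $\mathbb E\beta_S=0$, define $Bu=\mathbb E[\mathbb E[u\mid S]\mid X]$. This operator is symmetric, and $\mathbb E[u\,Bu]=\|\mathbb E[u\mid S]\|^2\le\|u\|^2$. This quantity is positive for $u\ne0$, because $\|u\|^2=\mathbb E[u\beta_S]$. Hence $u_k:=(\mathrm{id}-B)^km\to0$.

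Put $c_k=\mathbb E[u_k\mid S]$. We claim that, for fixed $k$ and in $L^2$ as $\varepsilon\to0$,
$$f_k=\xi+\varepsilon u_k+o(\varepsilon),\qquad f_k-G_k=\varepsilon c_k+o(\varepsilon). \tag{8}$$

Let $u$ be bounded and independent of $\xi$. The difference of quantile functions $(Q_{\xi+\varepsilon u}-Q_\xi)/\varepsilon$ is bounded by $\|u\|_\infty$. It tends pointwise to $\mathbb Eu$, by the implicit function theorem applied to $\mathbb EF_\xi(y-\varepsilon u)$. It thus converges in $L^2(0,1)$.

Assume the first part of (8), which holds for $k=0$. Passing to quantile functions is 1-Lipschitz in $L^2$, so the preceding remark, applied within each group, gives
$$Q_s=Q_\xi+\varepsilon\,\mathbb E[u_k\mid S=s]+o(\varepsilon),\qquad \bar Q=Q_\xi+o(\varepsilon).$$
Since $f_k-G_k=(Q_S-\bar Q)(U_k)$, the second part of (8) follows. Conditioning on $X$ gives the first part at step $k+1$.

**Dissipation.** By (5),
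$$\mathbb EV(f_k)-\mathbb EV(f_{k+1})=\mathbb ED(f_k,G_k)+\mathbb ED(G_k,f_{k+1}).$$
Let $\bar\kappa=\mathbb EV''(\xi)$. The function $V''$ is bounded and continuous, and $(c_k,Bu_k)$ is independent of $\xi$. By (8), the right side is therefore
$$\frac{\bar\kappa\varepsilon^2}2\big(\|c_k\|^2+\|c_k-Bu_k\|^2\big)+o(\varepsilon^2)=\frac{\bar\kappa\varepsilon^2}2\big(\|u_k\|^2-\|u_{k+1}\|^2\big)+o(\varepsilon^2).$$
Both brackets equal $2\|c_k\|^2-\|Bu_k\|^2$. Likewise, $H(\eta)=\frac{\bar\kappa\varepsilon^2}{2}\|m\|^2+o(\varepsilon^2)$. Summing (1) gives
$$H(f_k)\le\frac{\bar\kappa\varepsilon^2}2\|u_k\|^2+o(\varepsilon^2).$$
Insert this in (7), let $\varepsilon\to0$, and then let $k\to\infty$. This proves the second claim.

For two groups, $m$ is a multiple of $q_1-p_1$, and $\mathbb E[q_1-p_1\mid S]=\rho(\mathbf 1_{S=1}-p_1)$. So $B$ is multiplication by $\rho$. The last claim follows from $\mathcal U(f_k)=\varepsilon^2\|c_k\|^2+o(\varepsilon^2)$. $\square$

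### A.5 Proof of Proposition 1

Let $n=2r+1$ be large. Define probabilities $w_1,\dots,w_n$ by $w_j=a$ for odd $j$ and $w_j=\delta a$ for even $j$. Then $a\le2/(n+1)$. Set $w_0=w_{n+1}=0$.

Let $J\sim w$, let $\zeta$ be uniform on $[0,1]$, and let $S$ be uniform on $\{1,2\}$, all independent. Put
$$N=J-\mathbf 1_{S=2},\qquad X=(N,\zeta),\qquad\eta=N+\tau\zeta,$$
with $\tau\in(0,1)$ chosen below. On $\{N=i\}$ we have $q_1=w_i/(w_i+w_{i+1})$, so $\max_sq_s\ge1-\delta$. The conditional density of $\eta$ is at most $1/\tau$. Each value of $N$ has probability at most $a$, so $\operatorname{Var}(\eta)$ is of order $n^2$.

**A cheap fair predictor.** Predict $2l$ on $\{N\in\{2l,2l+1\}\}$ for $l<r$, and predict $0$ on the last pair. Each interior pair has probability $a+\delta a$ in both groups. The union of the first and last pairs has probability $2a+\delta a$ in both groups. The predictor is thus fair, and
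$$\mathcal R^*\le4+2a(n+1)^2\le4n+8.$$

**The iteration.** Suppose $f=y_N+\tau\zeta$, with all gaps $y_j-y_{j-1}$ larger than $\tau$. The rank is $w_1+\dots+w_{J-1}+w_J\zeta$ in both groups. Hence $G=z_J+\tau\zeta$, where $z_j=(y_{j-1}+y_j)/2$, and
$$\Phi f=(Py)_N+\tau\zeta,\qquad (Py)_i=\frac{w_iz_i+w_{i+1}z_{i+1}}{w_i+w_{i+1}}.$$
The matrix $P$ does not depend on $\tau$, and it preserves strictly increasing vectors. It is stochastic, irreducible and aperiodic. So $P^ky^0$ tends to a constant vector, where $y^0_i=i$.

Choose $k_0$ with $\operatorname{Var}((P^{k_0}y^0)_N)\le1$. Then choose $\tau$ smaller than every gap of $P^ky^0$ for $k\le k_0$. We obtain $\operatorname{Var}(f_{k_0})\le2$, and the variance never increases. Thus, for $k\ge k_0$,
$$\mathcal R(f_k)\ge\big(\sqrt{\operatorname{Var}(\eta)}-\sqrt2\big)^2.$$
Taking $n$ large concludes the proof. $\square$

The same example gives inaccurate solutions of (4). The vector $y=\sum_{j\ge0}\lambda^j(1+\lambda)^{-j-1}P^jy^0$ has gaps at least $1/(1+\lambda)$. For smaller $\tau$, the predictor $y_N+\tau\zeta$ solves (4). For large $\lambda$ it is almost constant and has risk of order $n^2$, whereas $v_\lambda\le\mathcal R^*=O(n)$.

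### A.6 Proof of Theorem 3 and Corollary 2

Write $\mathcal E_A(Z)=\mathcal R(Z)+\lambda\,\mathbb E\phi^A_S(Z)$. Since $Z$ and $S$ are independent given $X$, this is the expectation of (2) at $y=Z$. In particular, $g^A$ minimizes $\mathcal E_A$.

**Lemma 2.** *If $A=T^Z$, then $\mathbb E\phi_S^A(Z')\le\mathcal U(Z')$ for every predictor $Z'$ with values in $[0,1]$, with equality for $Z'=Z$.*

*Proof.* Young's inequality gives $\int_0^yA_s+\int_0^z\Gamma_s\ge yz$, with equality if $y=\Gamma_s(z)$. Take $y_1,\dots,y_K\in[0,1]$ and $z=\sum_sp_sy_s$. Summing with weights $p_s$ and using $\sum_sp_s\Gamma_s=\mathrm{id}$, we get
$$\sum_sp_s\phi_s^A(y_s)\le\sum_sp_sy_s^2-z^2,$$
with equality if $y_s=Q_s(u)$ for all $s$. Substitute the group quantile functions of $Z'$ and integrate over $u$. $\square$

The map $A\mapsto\phi^A$ is affine and $\phi^{\mathrm{id}}=0$. Hence $\mathcal E_{A^k}\le\mathcal J_\lambda$ for all $k$.

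The function (2) need not be convex. The next lemma shows that its minimizer is nevertheless stable on average.

**Lemma 3.** *For all $A$, all predictors $Z$ with values in $[0,1]$, and all $t>0$,*
$$\mathcal E_A(Z)\ge\mathcal E_A(g^A)+t\,\mathbb E|Z-g^A|-t\,\omega(t).$$

*Proof.* Fix $q$. Let $\ell_h$ be the function (2) with $\eta$ replaced by $h\in\mathbb R$, and let $y(h)$ be its smallest minimizer. For $h<h'$, the function $\ell_{h'}-\ell_h$ is strictly decreasing, so $y(\cdot)$ is nondecreasing.

Put $y_\pm=y(h\pm t/2)$. These points minimize $z\mapsto\ell_h(z)\mp tz$. Since $\ell_h(y_\pm)\ge\ell_h(y(h))$, every $z\in[0,1]$ satisfies
$$\ell_h(z)-\ell_h(y(h))\ge t\max(z-y_+,\,y_--z)\ge t|z-y(h)|-t(y_+-y_-).$$

Now take $h=\eta$ and $z=Z$. We have
$$\mathbb E[y_+-y_-\mid q]=\int_0^1\mathbb P\big(y(\eta-t/2)\le c<y(\eta+t/2)\mid q\big)\,dc.$$
By monotonicity, each of these events confines $\eta$ to an interval of length $t$. So $\mathbb E[y_+-y_-]\le\omega(t)$. $\square$

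**One step.** Let $\alpha_k=2/(k+2)$, and define the nonnegative numbers
$$e_k=v_\lambda-\mathcal E_{A^k}(g_k),\qquad d_k=\mathcal J_\lambda(g_k)-v_\lambda.$$
The functions $\psi_s=\lambda(\phi_s^{A^{k+1}}-\phi_s^{A^k})$ are $t$-Lipschitz with $t=2\lambda\alpha_k$. By the equality case of Lemma 2, $\mathbb E\psi_S(g_k)=\alpha_k(e_k+d_k)$. Lemma 3 with this $t$ gives
$$\begin{aligned}\mathcal E_{A^{k+1}}(g_{k+1})&=\mathcal E_{A^k}(g_{k+1})+\mathbb E\psi_S(g_{k+1})\\&\ge\mathcal E_{A^k}(g_k)+\alpha_k(e_k+d_k)-t\,\omega(t),\end{aligned}$$
because the two terms $t\,\mathbb E|g_{k+1}-g_k|$ cancel. Equivalently,
$$e_{k+1}\le(1-\alpha_k)e_k-\alpha_kd_k+2\lambda\alpha_k\,\omega(2\lambda\alpha_k).$$

Multiply by $(k+1)(k+2)/2$ and sum. For $k\ge1$ this gives
$$e_k+\frac2{k(k+1)}\sum_{j=1}^kj\,d_{j-1}\ \le\ r_k:=\frac{4\lambda}{k(k+1)}\sum_{j=1}^kj\,\omega\Big(\frac{4\lambda}{j+1}\Big). \tag{9}$$
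Under Assumption 1, $r_k\to0$, and thus $\liminf_kd_k=0$. Combining Lemma 3 with $\mathcal E_{A^k}\le\mathcal J_\lambda$ and $e_k\le r_k$, we also get, for all $Z$ and $t>0$,
$$\mathbb E|Z-g_k|\le\frac{\mathcal J_\lambda(Z)-v_\lambda+r_k}{t}+\omega(t). \tag{10}$$

**Proof of (a).** Apply (10) at steps $k$ and $l$ to nearly optimal predictors $Z$. This gives $\mathbb E|g_k-g_l|\le(r_k+r_l)/t+2\omega(t)$. So the bounded sequence $g_k$ is Cauchy in $L^1$, and converges in $L^2$ to a deterministic predictor $f^*_\lambda$.

The functional $\mathcal J_\lambda$ is continuous on $L^2$ and $\liminf d_k=0$, so $f^*_\lambda$ is optimal. Letting $k\to\infty$ in (10) yields
$$\mathbb E|Z-f_\lambda^*|\le\frac{\mathcal J_\lambda(Z)-v_\lambda}t+\omega(t), \tag{11}$$
which proves uniqueness.

Let $G^*$ be attached to $f_\lambda^*$ as in (5). By Lemma 1, $\mathcal J_\lambda(f)\le\|f-\eta\|^2+\lambda\|f-G^*\|^2$, with equality at $f^*_\lambda$. Hence $f_\lambda^*$ minimizes the right side over functions of $X$. The minimizer is $(\eta+\lambda\mathbb E[G^*\mid X])/(1+\lambda)$, which proves (4).

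**Proof of (b).** If $\omega(t)\le Mt$, then $r_k\le16M\lambda^2/(k+1)$. The first bound follows from (9). The second follows from (10) with $Z=f_\lambda^*$ and $t=4\lambda/\sqrt{k+1}$.

**Proof of (c).** The value $v_\lambda$ is nondecreasing in $\lambda$ and at most $\mathcal R^*$. For $\lambda'\ge\lambda$, we have $\mathcal J_\lambda(f^*_{\lambda'})\le v_{\lambda'}$, so (11) gives
$$\mathbb E|f^*_{\lambda'}-f^*_\lambda|\le\frac{v_{\lambda'}-v_\lambda}{t}+\omega(t).$$
Thus $f_\lambda^*$ converges in $L^2$ to some $f^*_\infty$. This limit is fair, because $\mathcal U(f_\lambda^*)\le\mathcal R^*/\lambda$. Its risk is at most $\lim v_\lambda\le\mathcal R^*$. It is therefore optimal, and $v_\lambda\to\mathcal R^*$.

Applying (11) to any optimal fair $Z$, and letting $\lambda\to\infty$ and then $t\to0$, shows that $Z=f^*_\infty$. The statement about $g_k$ follows from (b). $\square$

**Proof of Corollary 2.** Treat $\zeta$ as an extra feature, which leaves $q$ and $v_\lambda$ unchanged. The jittered score lies in $[0,1]$ and satisfies the hypothesis of (b) with $M=1/\sigma$. Jittering changes the risk of any $[0,1]$-valued predictor by at most $2\sigma$. The error for the original problem is therefore at most
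$$4\sigma+\frac{16\lambda^2}{\sigma(k+1)}=\frac{16\lambda}{\sqrt{k+1}}.\qquad\square$$
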